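# Interior Approximate-KKT Sequences without Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser and Martínez proved that a local minimizer of a smooth nonlinear program is a limit of approximate KKT points that strictly satisfy a prescribed set of inequality constraints, provided that this set has the Sufficient Interior Property. Their proof rests on the convergence theory of a mixed penalty-barrier method. We give a short self-contained proof that uses only a shifted quadratic penalty. It also weakens the hypothesis to one that is necessary: the minimizer must be a limit of points, feasible or not, at which the prescribed inequalities are strict.

**Key words:** Nonlinear Programming, Sequential Optimality Conditions, Approximate KKT, Shifted penalties.

**AMS Subject Classification:** 90C30, 90C46, 65K05.

## 1 Introduction

This note concerns the theorem that makes the Approximate Karush-Kuhn-Tucker (AKKT) conditions necessary for optimality.

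Without a constraint qualification, a local minimizer may have no Lagrange multipliers. Nevertheless, the KKT system can be solved to any positive tolerance at nearby points, which explains the usual stopping tests of optimization software. For methods that keep the inequalities indexed by a set $I$ strictly satisfied, one wants those nearby points to have the same property. The resulting condition is called AKKT($I$). Andreani, Haeser and Martínez [1, Theorem 2.1] proved that it holds at every local minimizer when $I$ has the Sufficient Interior Property.

For $I=\emptyset$ there is a well-known short proof: one minimizes a regularized quadratic penalty function over a small ball. This technique was used by McShane [8]; see also [2, Theorem 3.1] and the elementary account in [6]. For general $I$, the proof in [1] adds an inverse barrier, which creates three tasks:

- The subproblems must be shown to have solutions, although their domains need not be closed.
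- The solutions must be shown to converge, which requires balancing the barrier against the penalty. This is Lemma 2.2 of [1], for which the reader is asked to adapt Theorem 4.3.10 of Fiacco and McCormick [4].
- The barrier gives positive multipliers to inactive constraints, and these must be estimated and removed.

Related interior optimality conditions in [3, 5] also rely on barrier convergence theory. We know of no earlier proof for general $I$ that avoids it.

The proof below uses no barrier. We take a point $z$ near the minimizer at which the inequalities in $I$ are strict, and we measure constraint violation *relative to the constraint values at $z$*. This penalty vanishes at $z$, so its weight can be increased at no cost. It is at least $g_i(z)^2$ wherever one of the required inequalities $g_i<0$ fails, so a finite weight enforces them all. The general theorem then needs only a few more lines than the case $I=\emptyset$. Moreover, $z$ need not be feasible, so the result is stronger than that of [1].

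The ball and the regularization come from the classical argument, to which ours reduces when $I=\emptyset$ and $z$ is the minimizer. Shifted penalties go back to Powell [9], and tightening a constraint to obtain strict feasibility is a familiar device. Our contribution is to take all the shifts from the point $z$ and to observe that this replaces the barrier theory.

Section 2 contains the definitions and the main proof. In Section 3 the same construction shortens the proof of the other necessity theorem of [1], on the C-AGP condition. Section 4 contains closing comments.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm. The conditions studied here do not depend on the choice of norm.
- For $t\in\mathbb{R}$, $t_+=\max\{t,0\}$ and $t_-=\min\{t,0\}$. The function $t_+^2=(t_+)^2$ has derivative $2t_+$.
- $\mathbb{R}^p_+$ is the nonnegative orthant.
- $\nabla h$ is the matrix whose columns are the gradients of the components of $h$.
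- $P_C$ is the Euclidean projection onto a nonempty closed convex set $C$.

## 2 Approximate-KKT conditions

Let $f:\mathbb{R}^n\to\mathbb{R}$, $h:\mathbb{R}^n\to\mathbb{R}^m$ and $g:\mathbb{R}^n\to\mathbb{R}^p$ be continuously differentiable. The problem is

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0. \tag{1}$$

Fix $I\subset\{1,\dots,p\}$. A feasible point $x^*$ satisfies **AKKT($I$)** if there are sequences $x^k\to x^*$, $\lambda^k\in\mathbb{R}^m$ and $\mu^k\in\mathbb{R}^p_+$ such that

$$\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\to 0 \tag{2}$$

and, for every $k$,

$$\mu_i^k=0 \quad\text{whenever } g_i(x^*)<0, \tag{3}$$

$$g_i(x^k)<0 \quad\text{for all } i\in I. \tag{4}$$

The set $I$ has the **Sufficient Interior Property** if every feasible point is a limit of feasible points at which $g_i<0$ for all $i\in I$. In [1], AKKT($I$) is considered only for such sets, but (2)–(4) make sense for any $I$.

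### 2.1 Necessity of AKKT($I$)

The last sentence of the following statement is Theorem 2.1 of [1]. The proof uses only the compactness of a closed ball and the vanishing of the gradient at an interior minimizer.

**Theorem 2.1.** *Let $x^*$ be a local minimizer of (1). Suppose that there are points $z^k$, feasible or not, such that*

$$z^k\to x^* \quad\text{and}\quad g_i(z^k)<0 \ \text{ for all } i\in I \text{ and all } k. \tag{5}$$

*Then $x^*$ satisfies AKKT($I$). In particular, if $I$ has the Sufficient Interior Property, every local minimizer satisfies AKKT($I$).*

*Proof.* Let $A=\{i \mid g_i(x^*)=0\}$. Take a closed ball $B$ centered at $x^*$, so small that $x^*$ minimizes $f$ over the feasible points of $B$ and $g_i<0$ on $B$ for $i\notin A$. Dropping finitely many terms, we may assume that $z^k\in B$ for all $k$. Define

$$\varphi(x)=f(x)+\|x-x^*\|^2,\qquad M=\max_B\varphi-\min_B\varphi,$$

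$$Q_k(x)=\|h(x)-h(z^k)\|^2+\sum_{i\in A}\big(g_i(x)-g_i(z^k)\big)_+^2 .$$

Choose $\rho_k>k$ such that $\rho_k\, g_i(z^k)^2>M$ for all $i\in I$, and let $x^k$ minimize the continuous function $\varphi+\rho_kQ_k$ over $B$. Since $Q_k(z^k)=0$, we have $\varphi(x^k)+\rho_kQ_k(x^k)\le\varphi(z^k)$. Hence

$$\varphi(x^k)\le\varphi(z^k)\qquad\text{and}\qquad \rho_kQ_k(x^k)\le M. \tag{6}$$

*Strict inequalities.* If $g_i(x^k)\ge0$ for some $i\in I$, then $i\in A$ and $\rho_kQ_k(x^k)\ge\rho_k\,g_i(z^k)^2>M$, contrary to (6). This proves (4).

*Convergence.* Let $\bar x\in B$ be a limit point of $\{x^k\}$. By (6), $Q_k(x^k)\to0$. Since $z^k\to x^*$, this gives $h(\bar x)=h(x^*)=0$ and $g_i(\bar x)\le g_i(x^*)=0$ for $i\in A$. So $\bar x$ is feasible, and the first inequality in (6) yields

$$f(\bar x)+\|\bar x-x^*\|^2\le f(x^*)\le f(\bar x).$$

Thus $\bar x=x^*$. As $B$ is compact, $x^k\to x^*$.

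*Multipliers.* Dropping finitely many terms again, we may assume that $x^k$ is interior to $B$, so the gradient of $\varphi+\rho_kQ_k$ vanishes there. That is,

$$\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k=2(x^*-x^k)\to0,$$

where $\lambda^k=2\rho_k\big(h(x^k)-h(z^k)\big)$, $\mu_i^k=2\rho_k\big(g_i(x^k)-g_i(z^k)\big)_+$ for $i\in A$, and $\mu_i^k=0$ for $i\notin A$. This proves (2) and (3). $\square$

### 2.2 The hypothesis cannot be weakened

If $x^*$ satisfies AKKT($I$), then (5) holds with $z^k=x^k$. Theorem 2.1 therefore gives a characterization.

**Corollary 2.1.** *A local minimizer of (1) satisfies AKKT($I$) if and only if it lies in the closure of $\{x\in\mathbb{R}^n \mid g_i(x)<0 \text{ for all } i\in I\}$.*

An example following Lemma 2.2 of [1] shows that the penalty-barrier method can miss the global minimizer when the approximating interior points are allowed to be infeasible. The next example shows that localizing and regularizing the subproblems, as in the proof of [1, Theorem 2.1], does not remove this obstacle.

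**Counter-example 2.1.** *Under (5) alone, the penalty-barrier subproblems may have no stationary points near $x^*$.*

Take

$$f(x)=0,\qquad h(x)=x_2,\qquad g_1(x)=-x_1^2x_2^3,$$

with $I=\{1\}$ and $x^*=(0,0)^T$. The Sufficient Interior Property fails, because $g_1$ vanishes on the feasible set. Condition (5) holds with $z^k=(1/k,1/k)^T$, so Theorem 2.1 applies.

For a parameter $\rho>0$, the function minimized in [1] is

$$x_1^2+(1+\rho)x_2^2+b(x),\qquad b(x)=\frac{1}{\rho\,x_1^2x_2^3},$$

where $x_1\ne0$ and $x_2>0$. At a stationary point, $x_1^2=b(x)$ and $2(1+\rho)x_2^2=3b(x)$. Therefore $\rho x_2^2\le\frac32x_1^2$ and

$$1=\rho\,x_1^4x_2^3\le\tfrac32\,x_1^6x_2 .$$

So, whatever the value of $\rho$, no stationary point satisfies $\|x\|\le1/2$.

## 3 Approximate Gradient Projection conditions

Suppose now that $h_{r+1},\dots,h_m$ are affine and $g_{q+1},\dots,g_p$ are convex, and let $\Omega$ be the closed convex set defined by these constraints. Fix $\gamma\in(0,\infty]$. Given $x^k\in\Omega$, let $\Omega_k$ be the set of points $x^k+d$ such that

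$$\nabla h_i(x^k)^Td=0\quad\text{for } i\le r,$$

$$g_j(x^k)_-+\nabla g_j(x^k)^Td\le0\quad\text{for } j\le q \text{ with } g_j(x^k)>-\gamma .$$

The set $\Omega_k\cap\Omega$ is closed and convex, and it contains $x^k$. A feasible point $x^*$ satisfies **C-AGP** [1] if there is a sequence $x^k\to x^*$ in $\Omega$ for which

$$d^k:=P_{\Omega_k\cap\Omega}\big(x^k-\nabla f(x^k)\big)-x^k\to0 .$$

For $r=m$ and $q=p$, this is the AGP condition of Martínez and Svaiter [7].

Theorem 3.1 of [1] states that local minimizers satisfy C-AGP if the constraints defining $\Omega$ satisfy a constraint qualification throughout $\Omega$. We follow the penalty approach of [1, 7], but use the elementary first-order inequality on a convex set in place of multipliers for $\Omega$. The constraint qualification is then unnecessary.

**Theorem 3.1.** *If $h_{r+1},\dots,h_m$ are affine and $g_{q+1},\dots,g_p$ are convex, then every local minimizer $x^*$ of (1) satisfies C-AGP.*

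*Proof.* Use the construction of Theorem 2.1 with $I=\emptyset$ and $z^k=x^*$, but minimize over the compact set $B\cap\Omega$. This set contains $z^k$, so (6) and the convergence step are unchanged, and $x^k\to x^*$.

For large $k$, the point $x^k$ is interior to $B$. By convexity, $x^k+td^k\in B\cap\Omega$ for small $t>0$, and therefore

$$\big(\nabla f(x^k)+2(x^k-x^*)+\rho_k\nabla Q_k(x^k)\big)^Td^k\ge0. \tag{7}$$

Moreover,

$$\nabla Q_k(x^k)^Td^k=2\sum_{i=1}^m h_i(x^k)\nabla h_i(x^k)^Td^k+2\sum_{j\in A}g_j(x^k)_+\nabla g_j(x^k)^Td^k\le0. \tag{8}$$

Indeed, the terms with $i>r$ or $j>q$ vanish because $x^k\in\Omega$, and the others are nonpositive because $x^k+d^k\in\Omega_k$.

Finally, $(u-P_C(u))^T(y-P_C(u))\le0$ for all $y\in C$. Apply this with $C=\Omega_k\cap\Omega$, $u=x^k-\nabla f(x^k)$ and $y=x^k$, and then use (7) and (8):

$$\|d^k\|^2\le-\nabla f(x^k)^Td^k\le2(x^k-x^*)^Td^k .$$

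Hence $\|d^k\|\le2\|x^k-x^*\|\to0$. $\square$

## 4 Final remarks

At a local minimizer, the strict inequalities (4) can be added to the approximate KKT conditions whenever they can be satisfied at arbitrarily close points. The feasibility required by the Sufficient Interior Property matters for the penalty-barrier method, but not for the optimality condition itself.

Our subproblems use the solution $x^*$, as do those in the corresponding proofs of [1], so they establish existence and do not define an algorithm. We have not revisited the results of [1] that compare sequential conditions with one another or derive KKT from them under constraint qualifications.
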